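# A Necessary and Sufficient Condition for Unbiased Risk Estimation of a Normal Mean Matrix in High and Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats estimation of an $m\times p$ normal mean matrix under invariant quadratic loss, when the covariance matrix is unknown and a Wishart matrix $S$ with $n$ degrees of freedom is available. Tsukuma and Kubokawa (2015) gave an unbiased risk estimator for a class of spectral shrinkage estimators. For all $m$, $n$ and $p$, we determine exactly which estimators of finite risk possess an unbiased risk estimator, and we identify it. When $p>n$, such an estimator can alter the maximum likelihood estimator only within the range of $S$, and unbiased risk estimation is conditionally equivalent to the nonsingular problem with $n$ and $p$ interchanged.

As an application, we construct a minimax estimator with a data-dependent target. Consider means with at most $k$ nonzero columns and covariance matrices with condition number at most a fixed $\kappa$. If $mn\to\infty$, $m+n=o(p)$ and $k\log(ep/k)=o(\sqrt{np})$, its guaranteed risk reduction is $\{4\kappa/(1+\kappa)^2+o(1)\}mn$. This is first-order optimal among all estimators of bounded risk. For $k\ge m$, no member of the spectral class guarantees any reduction.

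*AMS 2020 subject classifications:* Primary 62C20; secondary 62H12, 62F10.

*Key words and phrases:* High dimension, invariant loss, minimaxity, Moore–Penrose inverse, shrinkage estimator, singular Wishart distribution, Stein identity, unbiased risk estimator.

## 1 Introduction

Data sets with more variables than observations are now routine, and shrinkage is a standard way of handling them. Exact decision-theoretic results in this situation mostly come from one method: an unbiased estimator of the risk is derived by integration by parts, and its sign is examined. Chételat and Wells (2012) carried this out for a mean vector, and Tsukuma and Kubokawa (2015) for a mean matrix. In this paper we determine the exact scope of the method, and we show that it covers estimators with guarantees that their classes cannot provide.

We first fix the model. Let $X$ and $Y$ be $m\times p$ and $n\times p$ random matrices whose rows are mutually independent, with

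$$X_i\sim\mathcal N_p(\theta_i,\Sigma),\quad i=1,\dots,m,\qquad Y_j\sim\mathcal N_p(0,\Sigma),\quad j=1,\dots,n.\tag{1.1}$$

Both $\Theta=(\theta_1,\dots,\theta_m)^t$ and the positive definite matrix $\Sigma$ are unknown. Put $S=Y^tY$ and $K=\Sigma^{-1}$. Estimators and statistics are Borel functions of the sufficient statistic $(X,S)$. The loss is

$$L(\delta,\Theta|\Sigma)=\operatorname{tr}(\delta-\Theta)K(\delta-\Theta)^t,\tag{1.2}$$

and the risk is $R(\delta,\Theta|\Sigma)$. The maximum likelihood estimator $X$ is minimax, with risk $mp$. We write $\Delta(\delta)=R(\delta,\Theta|\Sigma)-mp$. A statistic $U$ is an *unbiased estimator of the risk difference* (UERD) on a set of parameters if $E|U|<\infty$ and $E[U]=\Delta(\delta)$ throughout that set.

Let $q=n\wedge p$ and $\ell=m\wedge q$, and let $S^+$ be the Moore–Penrose inverse of $S$. Write $XS^+X^t=QFQ^t$, where $Q^tQ=I_\ell$ and $F=\operatorname{diag}(f_1,\dots,f_\ell)$ with $f_1>\dots>f_\ell>0$. Tsukuma and Kubokawa (2015) studied the spectral class

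$$\delta^{SH}=X-Q\Phi(F)Q^tXSS^+,\qquad \Phi=\operatorname{diag}(\phi_1,\dots,\phi_\ell).\tag{1.3}$$

Their Theorem 4.1 asserts, for differentiable $\phi_i$ and under a moment condition and two tail conditions, that a UERD is

$$U_\Phi=\sum_{i=1}^{\ell}\Big\{af_i\phi_i^2-2b\phi_i-4f_i(1+f_i\phi_i)\frac{\partial\phi_i}{\partial f_i}-2\sum_{j>i}\frac{f_i^2\phi_i^2-f_j^2\phi_j^2}{f_i-f_j}-4\sum_{j>i}\frac{f_i\phi_i-f_j\phi_j}{f_i-f_j}\Big\},\tag{1.4}$$

where $a=|n-p|+2\ell-3$ and $b=|m-q|+1$. The nonsingular case is due to Konno (1991, 1992). Later work includes the monograph of Tsukuma and Kubokawa (2020) and the James–Stein type matrix estimators of Foroushani and Nkurunziza (2023). Integration-by-parts identities for a singular $S$ are given by Konno (2009), Chételat and Wells (2012) and Haddouche, Fourdrinier and Mezoued (2020). These results concern special classes of estimators or give sufficient conditions. We know of no earlier converse.

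Our main result, Theorem 4.1, replaces the class (1.3) by all estimators of finite risk, and replaces sufficient conditions by necessary and sufficient ones. It holds for every $(m,n,p)$ and on every nonempty open set of parameters. One of its conditions says that the factor $SS^+$ in (1.3) is unavoidable. The other two also identify boundary cases in which (1.4) is biased although the hypotheses stated for it hold. Theorem 4.2 shows that, for $p>n$, unbiased risk estimation over the whole parameter space is conditionally equivalent to the nonsingular problem with $n$ and $p$ interchanged.

Section 2 gives the conditional representation that motivates our approach. Section 3 introduces a class that contains every estimator of bounded risk. Section 4 states the characterization and gives examples. Section 5 applies it to sparse means and finds the best guaranteed improvement in an asymptotic regime. The longer proofs are collected in Section 6.

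## 2 A Conditional Motivation

Throughout, $\|\cdot\|$ is the Frobenius norm, $\preceq$ is the Loewner order, and "a.e." refers to Lebesgue measure for $(X,Y)$. Define

$$P=SS^+,\qquad X_0=X(I_p-P),\qquad \omega=(P,X_0).$$

If $n\ge p$, then $\omega$ is constant and we set $H=I_p$. If $p>n$, partition $Y=(Y_1,Y_2)$ with $Y_1$ square, and put

$$B=Y_1^{-1}Y_2,\qquad M=(I_n,B),\qquad H=M^t(MM^t)^{-1/2}.$$

The rows of $M$ span the range of $S$, so $B$ and $P$ determine each other. In both cases $H$ is a function of $P$ alone, with $H^tH=I_q$ and $HH^t=P$. Let

$$Z=XH,\qquad W=H^tSH,\qquad \Omega=(H^tKH)^{-1},\qquad \Xi=(\Theta-X_0)KH\Omega .$$

Then $X=X_0+ZH^t$, $S=HWH^t$ and $S^+=HW^{-1}H^t$.

By the *reduced problem* we mean (1.1) and (1.2) with dimension $q$ and $n\vee p$ degrees of freedom. Its data are $(Z,W)$, its parameters are $(\Xi,\Omega)$, and its loss and risk are denoted by $L_0$ and $R_0$. Its Wishart matrix is nonsingular.

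**Proposition 2.1**

(i) *Given $\omega$, the matrices $Z$ and $W$ are independent. The rows of $Z$ are independent and normal with mean matrix $\Xi$ and covariance $\Omega$, and $W\sim\mathcal W_q(n\vee p,\Omega)$.*

(ii) *For every $m\times q$ matrix $d$,*

$$L(X_0+dH^t,\Theta|\Sigma)=L_0(d,\Xi|\Omega)+L(X_0+\Xi H^t,\Theta|\Sigma).\tag{2.1}$$

*The last term has expectation $m(p-q)$.*

**Proof.** We may suppose $p>n$. Since $(X_0+\Xi H^t-\Theta)KH=0$, the cross term in the expansion of the loss vanishes, and (2.1) follows.

Choose $H_0=H_0(B)$ so that $(H,H_0)$ is orthogonal. Put $\tilde Y=YH=Y_1(MM^t)^{1/2}$, so that $W=\tilde Y^t\tilde Y$. Then

$$dY=|\det Y_1|^{p-n}dY_1\,dB=c(B)|W|^{(p-n)/2}d\tilde Y\,dB,$$

and $dX=dZ\,d(XH_0)$ for fixed $B$. We use (2.1) with $d=Z$, together with $\operatorname{tr}KS=\operatorname{tr}\Omega^{-1}W$. The conditional density of $(Z,\tilde Y)$ given $\omega$ is then proportional to

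$$\exp\{-L_0(Z,\Xi|\Omega)/2\}\,|W|^{(p-n)/2}\exp(-\operatorname{tr}\Omega^{-1}W/2).$$

Without the determinant, $W$ would be $\mathcal W_n(n,\Omega)$. The determinant adds $p-n$ degrees of freedom, which proves (i). Taking expectations in (2.1) with $d=Z$ completes the proof of (ii). □

The conditional normality of $Z$ appears in the proof of Lemma 6.8 of Tsukuma and Kubokawa (2015). The law of $W$ can also be read from the singular Wishart density of Uhlig (1994) and Srivastava (2003). What we shall use is that the model and the loss reduce together.

## 3 A General Class of Estimators

Write an estimator as $\delta=X+G$. Its risk is finite exactly when $E\|G\|^2<\infty$. Define

$$\mathcal C=\{\delta=X+G:\ G=GP\ \text{ a.e.}\}.$$

For $n\ge p$ this is the class of all estimators. The *sections* of $\delta\in\mathcal C$ and of a statistic $U$ are

$$d_\omega(Z,W)=\delta(X_0+ZH^t,HWH^t)H,\qquad U_\omega(Z,W)=U(X_0+ZH^t,HWH^t).$$

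Since $\delta=X_0+d_\omega H^t$, Proposition 2.1 gives the following formula, which needs no smoothness.

**Proposition 3.1** *For every $\delta\in\mathcal C$,*

$$R(\delta,\Theta|\Sigma)=m(p-q)+E[R_0(d_\omega,\Xi|\Omega)].\tag{3.1}$$

Thus a risk inequality that holds between almost all sections of two estimators, at all reduced parameters, also holds between the estimators. We do not assert the converse.

The sections of (1.3) are $Z-Q\Phi(F)Q^tZ$, where $QFQ^t=ZW^{-1}Z^t$. They do not depend on $\omega$, and they have the form (1.3) in the reduced problem. Every dominance result within (1.3) for the nonsingular case therefore carries over to $p>n$. A general member of $\mathcal C$ may depend on $\omega$ in any measurable way.

Nothing of bounded risk lies outside $\mathcal C$.

**Theorem 3.1** *If $\sup_{\Theta,\Sigma}R(\delta,\Theta|\Sigma)<\infty$, then $\delta\in\mathcal C$, and $E[\operatorname{tr}GS^+G^t]<\infty$ at every parameter.*

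In particular every minimax estimator belongs to $\mathcal C$. By (3.1), its risk is nowhere below $m(p-q)$.

## 4 A Characterization of Unbiased Risk Estimators

Let $\mathcal X$ be the open set of pairs $(X,Y)$ with $\operatorname{rank}Y=q$, and let $|S|_+$ be the product of the positive eigenvalues of $S$. With $\delta=X+G$ we associate the vector field

$$v=(2G,\ YS^+G^tG)$$

on $\mathcal X$. It is locally integrable whenever the risk is finite at some parameter.

**Theorem 4.1** *Let $m,n,p$ be any positive integers, and let $\mathcal T$ be a nonempty open set of parameters. Let $\delta=X+G$ have finite risk on $\mathcal T$. Then $\delta$ has a UERD on $\mathcal T$ if and only if the following three conditions hold.*

(C1) *$G=GSS^+$ a.e.*

(C2) *The distributional divergence of $v$ on $\mathcal X$ is a function $U$, and $E|U|<\infty$ on $\mathcal T$.*

(C3) *At every point of $\mathcal T$,*

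$$\beta:=\lim_{\epsilon\downarrow0}E\big[\operatorname{tr}(GS^+G^t)\,1\{\epsilon<|S|_+<e\epsilon\}\big]=0.$$

*The UERD is then unique up to null sets, and it equals*

$$U=2\operatorname{div}_XG+\operatorname{div}_Y(YS^+G^tG).\tag{4.1}$$

*If only* (C1) *and* (C2) *hold, the limit $\beta$ still exists and is finite, and*

$$\Delta(\delta)=E[U]+2\beta.\tag{4.2}$$

The right side of (4.1) is the distributional divergence of $v$. It can be computed pointwise if $G$ is locally Lipschitz on $\mathcal X$. It is the expression obtained formally from the identities of Stein (1981) and Konno (2009). The new content is that no other statistic can be a UERD, that (C1)–(C3) are necessary, and that (4.2) gives the exact bias.

Condition (C3) follows from $E[\operatorname{tr}GS^+G^t]<\infty$. By Theorem 3.1, an estimator of bounded risk therefore has a UERD if and only if (C2) holds.

For unbiased risk estimation, the passage to the reduced problem can be reversed.

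**Theorem 4.2** *Let $p>n$. Suppose that $\delta$ has finite risk and that the statistic $U$ is integrable, both at every parameter. Then the following are equivalent.*

(i) *$U$ is a UERD for $\delta$ on the whole parameter space.*

(ii) *$\delta\in\mathcal C$ and, for almost every $\omega$, $U_\omega$ is a UERD for $d_\omega$ on the whole parameter space of the reduced problem.*

This explains why $a$ and $b$ in (1.4) are symmetric in $n$ and $p$. For the spectral class, Theorem 4.1 takes the following form. The tail conditions disappear, and nondifferentiable rules such as positive-part rules are allowed.

**Corollary 4.1** *Let the $\phi_i$ be locally Lipschitz on $\{f_1>\dots>f_\ell>0\}$, and bounded on each subset of the form $\{c\le f_\ell,\ f_1\le 1/c\}$ with $c>0$. Suppose that $\delta^{SH}$ has finite risk on $\mathcal T$. If $m=q$, suppose also that $E|\phi_\ell|<\infty$ on $\mathcal T$. Then $\delta^{SH}$ has a UERD on $\mathcal T$ if and only if, on $\mathcal T$,*

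$$E|U_\Phi|<\infty\qquad\text{and}\qquad \lim_{\epsilon\downarrow0}E\big[\operatorname{tr}(F\Phi^2)\,1\{\epsilon<|S|_+<e\epsilon\}\big]=0.$$

*In that case the UERD is $U_\Phi$.*

Three examples follow.

**Example 4.1** Let $p>n$ and $\delta=\{1-\alpha(X,S)\}X$, where the scalar $\alpha$ is not a.e. zero. One instance is the ridge-type choice $\alpha=c/\operatorname{tr}X(S+\lambda I_p)^{-1}X^t$ with $c,\lambda>0$. Since $G(I_p-P)=-\alpha X_0$, condition (C1) fails. The risk is therefore unbounded, and there is no UERD on any nonempty open set of parameters, however small. □

**Example 4.2** The following two members of (1.3) have $\phi_1$ smooth on $(0,\infty)$ and satisfy the moment and tail conditions of Tsukuma and Kubokawa (2015). Nevertheless (1.4) is biased for both.

First take $p=1$, $n=2$ and $\phi_1=1$, so that $\delta^{SH}=0$. Write $\Sigma=\sigma^2$. Then $U_\Phi=-2m$, whereas $\Delta=\|\Theta\|^2/\sigma^2-m$. Condition (C3) fails. Indeed $S$ is exponential with mean $2\sigma^2$, so $2\beta=m+\|\Theta\|^2/\sigma^2$, in agreement with (4.2).

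Next take $m=p=1$ and $\phi_1=f_1^{-1/2}$, so that $G=-\operatorname{sgn}(X)\sqrt S$. Then $U_\Phi=n$, but the divergence of $v$ has a singular part on $\{X=0\}$, and (C2) fails. This effect of discontinuities is familiar when the variance is known; see Tibshirani (2015) and Hansen (2018).

By Theorem 4.1, neither estimator has any UERD. Neither is one of the Efron–Morris or Stein type estimators proposed by Tsukuma and Kubokawa. □

**Example 4.3** Let $mq\ge3$, and let $T=T(\omega)$ be an arbitrary Borel function with values in the $m\times p$ matrices. Define

$$\delta^T=X-\frac c\tau\,(X-T)P,\qquad \tau=\operatorname{tr}(X-T)S^+(X-T)^t,\qquad c=\frac{mq-2}{|n-p|+3}.\tag{4.3}$$

For $T=0$ this is the James–Stein type estimator of Chételat and Wells (2012) and Foroushani and Nkurunziza (2023).

Consider first the reduced problem with $T=0$, where $\phi_i=c/\tau$. We have $\tau\ge\|Z\|^2/\operatorname{tr}W$, and $E\|Z\|^{-2}<\infty$ because $mq\ge3$. Hence $1/\tau$ and $\|Z\|^2/\tau^2$ are integrable, and Corollary 4.1 gives the UERD

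$$U=\frac1\tau\Big\{\Big(|n-p|-1+\frac{4\operatorname{tr}F^2}{\tau^2}\Big)c^2-2(mq-2)c\Big\}\le-\frac{c(mq-2)}{\tau}.$$

For general $T$, the section of $\delta^T$ is this estimator translated by $TH$, which is constant given $\omega$. Thus

$$0\le R_0(d_\omega,\Xi|\Omega)\le mq-c(mq-2)E[\tau^{-1}|\omega].$$

It follows that $E[\tau^{-1}]<\infty$, and (3.1) gives

$$\Delta(\delta^T)\le-\frac{(mq-2)^2}{|n-p|+3}\,E[\tau^{-1}]<0.\tag{4.4}$$

The same statistic $U$, computed from $X-T$, is a UERD for $\delta^T$. The target may thus be chosen from $\omega$ by any discontinuous search. The estimator remains minimax, and no correction for the search is needed. □

## 5 Adaptive Targets and the Best Guaranteed Improvement

Let $p>n$, $mn\ge3$, $1\le k\le p$ and $\kappa\ge1$. Let $\mathcal T_{k,\kappa}$ be the set of parameters for which $\Theta$ has at most $k$ nonzero columns and $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$. The *guaranteed improvement* of $\delta$ is

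$$\gamma(\delta)=\inf_{(\Theta,\Sigma)\in\mathcal T_{k,\kappa}}\{mp-R(\delta,\Theta|\Sigma)\}.$$

Let $\hat T$ minimize $\|X_0-T(I_p-P)\|$ over the matrices $T$ with at most $k$ nonzero columns. Ties are broken by taking the first minimizing set of $k$ columns in a fixed order, and then the least-squares solution of smallest norm. Then $\hat T$ is a Borel function of $\omega$.

Denote by $\delta^{AT}$ the estimator (4.3) with $T=\hat T$. It does not depend on $\kappa$. By Example 4.3 it has a UERD and dominates $X$ over the *whole* parameter space.

**Theorem 5.1** *Fix $\kappa\ge1$ and put $\rho=4\kappa/(1+\kappa)^2$. In* (i) *and* (ii), *let $(m,n,p,k)$ vary so that*

$$mn\to\infty,\qquad \limsup n/p<1,\qquad k\log(ep/k)=o(\sqrt{np}).\tag{5.1}$$

(i) *We have $\liminf\gamma(\delta^{AT})/(mn)\ge\rho$.*

(ii) *If in addition $\kappa=1$ or $m+n=o(p)$, then*

$$\limsup\ \sup_{\delta\in\mathcal C}\gamma(\delta)/(mn)\le\rho .$$

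(iii) *For any dimensions with $k\ge m$, every estimator* (1.3) *has $\gamma(\delta^{SH})\le0$.*

By Theorems 3.1 and 4.1, the bound in (ii) covers all estimators of bounded risk and all estimators with a UERD. For $\kappa=1$, the risk of $\delta^{AT}$ is $m(p-n)+o(mn)$ uniformly over the sparse means, which matches the floor in (3.1). The nonzero entries of $\Theta$ may be arbitrarily large, and $k$ may be much larger than $n$.

For $\kappa>1$, we do not claim that $\rho$ is optimal when $m+n$ is comparable with $p$. We also note that computing $\hat T$ requires a best-subset search.

## 6 Proofs

### 6.1 Proofs of Theorems 4.1 and 4.2

Let $\mathbb E$ be the Euclidean space of pairs consisting of an $m\times p$ matrix and a symmetric $p\times p$ matrix, with the trace inner product. For a smooth function $\varphi$ on $\mathbb E$, define at each sample point

$$\mathcal V\varphi=\frac{d}{ds}\varphi(X+2sG,\ S+2sG^tG)\Big|_{s=0}.$$

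The difference of the losses of $\delta$ and $X$ is

$$D=2\operatorname{tr}(X-\Theta)KG^t+\operatorname{tr}GKG^t.$$

It is integrable on $\mathcal T$, with $E[D]=\Delta(\delta)$. The density $h$ of $(X,Y)$ is proportional to $\exp\{-\operatorname{tr}(X-\Theta)K(X-\Theta)^t/2-\operatorname{tr}KS/2\}$. Regarding $h$ as a function on $\mathbb E$, we get

$$\mathcal Vh=-Dh.\tag{6.1}$$

Along $v$, the derivative of $Y^tY$ is $PG^tG+G^tGP$. Hence, under (C1),

$$v\cdot\nabla\{\varphi(X,Y^tY)\}=\mathcal V\varphi.\tag{6.2}$$

Let $\pi_j(S)$ be the sum of the principal minors of order $j$. It is an orthogonally invariant polynomial, and $\pi_q(S)=|S|_+$ on $\mathcal X$. Diagonalizing $S$ shows that, for $p>n$,

$$\pi_{q+1}(S)=0,\qquad \mathcal V\pi_{q+1}=2|S|_+\|G(I_p-P)\|^2.\tag{6.3}$$

In the same way, for all $n$ and $p$, (C1) gives

$$\mathcal V\pi_q=2|S|_+\operatorname{tr}GS^+G^t.\tag{6.4}$$

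**Lemma 6.1** *If $U$ is a UERD on $\mathcal T$, then for every $\varphi\in C_c^\infty(\mathbb E)$,*

$$\int(U\varphi+\mathcal V\varphi)\,dX\,dY=0.\tag{6.5}$$

**Proof.** The map $z(X,S)=(X,S+X^tX)$ is a diffeomorphism of $\mathbb E$. The density is proportional to $e^{\langle\eta,z\rangle}$, where $\eta=(\Theta K,-K/2)$ ranges over an open subset of $\mathbb E$ as the parameter ranges over $\mathcal T$. Put

$$w=\mathcal Vz=(2G,\ 2G^tG+2G^tX+2X^tG).$$

Finiteness of the risk makes $w$ integrable. By (6.1), $\langle\eta,w\rangle=-D$. Unbiasedness therefore says that

$$\int\{U+\langle\eta,w\rangle\}e^{\langle\eta,z\rangle}dX\,dY=0\tag{6.6}$$

for $\eta$ in an open ball, with center $\eta_0$ say. The left side is holomorphic on the tube over this ball. Hence (6.6) also holds at $\eta=\eta_0+i\xi$ for every $\xi\in\mathbb E$.

By Fourier inversion in the variable $z$, there is a Schwartz function $\alpha$ with $\varphi=\int\alpha(\xi)e^{\langle\eta_0+i\xi,z\rangle}d\xi$. Differentiating gives

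$$\mathcal V\varphi=\int\alpha(\xi)\langle\eta_0+i\xi,w\rangle e^{\langle\eta_0+i\xi,z\rangle}d\xi .$$

Multiply (6.6) by $\alpha(\xi)$, integrate, and apply Fubini's theorem to obtain (6.5). □

**Lemma 6.2** *If $U$ is a UERD on $\mathcal T$, then* (C1) *holds, and* (C2) *holds with this $U$.*

**Proof.** For $n\ge p$, (C1) is automatic. For $p>n$, take $\varphi=\varphi_0\pi_{q+1}$ in (6.5), with $\varphi_0\in C_c^\infty(\mathbb E)$ nonnegative. By (6.3),

$$\int\varphi_0\,|S|_+\|G(I_p-P)\|^2dX\,dY=0.$$

Since $\varphi_0$ is arbitrary, (C1) follows.

For (C2) we must prove that

$$\int(U\psi+v\cdot\nabla\psi)\,dX\,dY=0\qquad\text{for all }\psi\in C_c^\infty(\mathcal X).\tag{6.7}$$

The integral is unchanged if $\psi(X,Y)$ is replaced by $\psi(X,OY)$ with $O\in\mathcal O(n)$. By averaging, we may assume that $\psi$ is invariant under these maps.

The nonnegative definite matrices of rank $q$ form an embedded submanifold of the symmetric matrices. On matrices of rank $q$, the map $Y\mapsto Y^tY$ is a submersion onto this submanifold, and its fibers are the $\mathcal O(n)$-orbits. Thus $\psi$ descends to a smooth, compactly supported function on an embedded submanifold of $\mathbb E$. This function extends to some $\varphi\in C_c^\infty(\mathbb E)$. Now (6.2) and (6.5) give (6.7). □

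**Lemma 6.3** *Assume* (C1) *and* (C2). *Let $\psi$ be a bounded smooth function on $\mathcal X$ with $v\cdot\nabla\psi=0$ a.e. Then, on $\mathcal T$,*

$$E[(D-U)\psi]=2\lim_{\epsilon\downarrow0}E\big[\psi\operatorname{tr}(GS^+G^t)\,1\{\epsilon<|S|_+<e\epsilon\}\big].\tag{6.8}$$

**Proof.** By mollification and dominated convergence, (6.7) extends to Lipschitz test functions with compact support in $\mathcal X$. Put

$$\chi_\epsilon=\min\{1,\log^+(|S|_+/\epsilon)\},\qquad \zeta_r=\zeta\big((\|X\|^2+\operatorname{tr}S)/r\big),$$

where $\zeta$ is smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\psi\chi_\epsilon\zeta_rh$ is such a test function. By (6.1), (6.2) and (6.4),

$$E[(D-U)\psi\chi_\epsilon\zeta_r]=2E\big[\psi\zeta_r\operatorname{tr}(GS^+G^t)1\{\epsilon<|S|_+<e\epsilon\}\big]+E[\psi\chi_\epsilon\mathcal V\zeta_r].$$

The last term tends to zero as $r\to\infty$, because $|\mathcal V\zeta_r|\le Cr^{-1}(\|X\|\|G\|+\|G\|^2)$.

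For $\psi=1$, monotone convergence shows that $\operatorname{tr}(GS^+G^t)1\{\epsilon<|S|_+<e\epsilon\}$ is integrable. For general $\psi$, we can therefore let $r\to\infty$ by dominated convergence. Finally let $\epsilon\downarrow0$. The left side converges to $E[(D-U)\psi]$, and (6.8) follows. □

**Proof of Theorem 4.1.** Under (C1) and (C2), Lemma 6.3 with $\psi=1$ shows that $\beta$ exists and is finite, and gives (4.2). The function $U$ is a.e. invariant under $Y\mapsto OY$, so it has a version that depends only on $(X,S)$. If (C3) also holds, $U$ is therefore a UERD.

Conversely, suppose that a UERD exists. By Lemma 6.2, (C1) and (C2) hold, and the UERD is the divergence of $v$. This proves uniqueness, and (4.2) then forces $\beta=0$. □

**Proof of Theorem 4.2.** That (ii) implies (i) follows from Propositions 2.1 and 3.1 by conditioning on $\omega$.

Assume (i). Theorem 4.1 gives (C1)–(C3), so $\delta\in\mathcal C$. The rows of $G$ and of $YS^+G^tG$ lie in the row space of $Y$. A small displacement in the direction $v$ therefore changes neither $P$ nor $X_0$. Hence Lemma 6.3 applies to every bounded smooth function $\psi$ of $\omega$, and (C3) makes the right side of (6.8) zero. Thus $E[D-U|\omega]=0$ almost surely, at each parameter.

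Take a countable dense set of parameters. The laws of $\omega$ are mutually absolutely continuous, so we can discard a single null set of $\omega$. For every remaining $\omega$, and at every $(\Xi,\Omega)$ arising from the countable set, $|U_\omega|+\|d_\omega-Z\|^2$ is integrable in the reduced problem, and

$$E_{\Xi,\Omega}[U_\omega]=R_0(d_\omega,\Xi|\Omega)-mq.\tag{6.9}$$

For fixed $\omega$, the map $(\Theta,\Sigma)\mapsto(\Xi,\Omega)$ is continuous. It is also onto, as one sees by taking $K=H\Omega^{-1}H^t+I_p-P$ and $\Theta=X_0+\Xi H^t$. So integrability and (6.9) hold on a dense set of reduced parameters.

By Hölder's inequality, the set of natural parameters at which a nonnegative function is integrable is convex. A dense convex subset of an open convex set is the whole set, so integrability holds everywhere. Both sides of (6.9) are then continuous, being finite combinations of Laplace transforms with continuous coefficients. Hence (6.9) holds everywhere. □

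### 6.2 Proof of Corollary 4.1

Condition (C1) holds, and $\operatorname{tr}GS^+G^t=\operatorname{tr}F\Phi^2$. Let $\mathcal X_0\subset\mathcal X$ be the open set of full measure on which $f_1>\dots>f_\ell>0$. On $\mathcal X_0$ the field $v$ is locally Lipschitz, and its pointwise divergence is $U_\Phi$ a.e. This is the differentiation carried out by Tsukuma and Kubokawa (2015, Lemmas 6.4 and 6.5 and the integrands of (6.13) and (6.15)); it involves no integration by parts.

Consequently, if (C2) holds, then $U=U_\Phi$. By Theorem 4.1, it remains to prove (6.7) with $U=U_\Phi$ when $U_\Phi$ is integrable.

Along $v$, the derivative of $XS^+X^t$ is

$$2GS^+X^t+2XS^+G^t-2XS^+G^tGS^+X^t=-Q(4F\Phi+2F^2\Phi^2)Q^t.$$

Hence

$$v\cdot\nabla f_i=-4f_i\phi_i-2f_i^2\phi_i^2.\tag{6.10}$$

Fix $\psi\in C_c^\infty(\mathcal X)$, with support $\mathcal K$. The $f_i$ are the squared singular values of the $m\times q$ matrix $ZW^{-1/2}$. Lebesgue measure on $m\times q$ matrices induces on the squared singular values a density proportional to

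$$\prod_if_i^{(b-2)/2}\prod_{i<j}(f_i-f_j)$$

(Uhlig, 1994, Theorem 5). On $\mathcal K$, the quantities $X$, $Y$, $W^{-1}$ and $f_1$ are bounded. Therefore

$$\operatorname{vol}(\mathcal K\cap\{f_\ell\le2\epsilon\})=O(\epsilon^{b/2}),\qquad \operatorname{vol}(\mathcal K\cap\{f_\ell\ge\epsilon,\ f_i-f_{i+1}\le2s\})=O(s^2),$$

where the second bound is for fixed $\epsilon$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The function

$$\psi\,\chi(f_\ell/\epsilon)\prod_{i<\ell}\chi\big((f_i-f_{i+1})/s\big)$$

has compact support in $\mathcal X_0$, so (6.7) holds for it. By (6.10) and the boundedness assumption, the derivatives of the factors in the product contribute $O(s^{-1})O(s^2)$. This vanishes as $s\to0$.

Put $\mathcal K_\epsilon=\mathcal K\cap\{\epsilon\le f_\ell\le2\epsilon\}$. By (6.10), the derivative of $\chi(f_\ell/\epsilon)$ contributes at most

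$$C\int_{\mathcal K_\epsilon}(|\phi_\ell|+f_\ell\phi_\ell^2)\,dX\,dY.$$

The function $f_\ell\phi_\ell^2\le\operatorname{tr}GS^+G^t$ is integrable on $\mathcal K$, so its integral over $\mathcal K_\epsilon$ tends to zero as $\epsilon\to0$. If $m=q$, the same is true of $|\phi_\ell|$ by assumption. If $m\ne q$, then $b\ge2$ and

$$\int_{\mathcal K_\epsilon}|\phi_\ell|\le\Big(\int_{\mathcal K_\epsilon}f_\ell\phi_\ell^2\Big)^{1/2}\big(\epsilon^{-1}\operatorname{vol}\mathcal K_\epsilon\big)^{1/2}\to0.$$

The remaining terms converge by dominated convergence, and (6.7) follows. □

### 6.3 Proof of Theorem 3.1

If the risk is bounded, then $E[\operatorname{tr}GKG^t]\le2R+2mp$ is bounded too, by $C_0$ say. Fix $(\Theta_0,\Sigma_0)$, and write $E_0$ for the corresponding expectation.

For $\xi\in\mathbb R^p$, take $K=\Sigma_0^{-1}+\xi\xi^t$. Give $\Theta$ independent normal rows, with mean matrix $\Theta_0$ and covariance $\Sigma_0-K^{-1}\succeq0$. Under this mixture, $X$ has the same law as under $E_0$ and is independent of $Y$. The density of $Y$ relative to its law under $E_0$ is $(1+\xi^t\Sigma_0\xi)^{n/2}e^{-\xi^tS\xi/2}$. Since $\operatorname{tr}GKG^t\ge\|G\xi\|^2$, we obtain

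$$E_0\big[\|G\xi\|^2e^{-\xi^tS\xi/2}\big]\le C_0(1+\xi^t\Sigma_0\xi)^{-n/2}\le C\|\xi\|^{-q+1/2}.$$

Integrate this over $\xi\sim\mathcal N_p(0,sI_p)$ with $s\ge1$. The right side is integrable because $q-1/2<p$. The result is

$$E_0\big[|I_p+sS|^{-1/2}\operatorname{tr}G(S+s^{-1}I_p)^{-1}G^t\big]\le Cs^{-q/2+1/4}.$$

Let $l_1\ge\dots\ge l_q$ be the positive eigenvalues of $S$. Multiplying by $s^{q/2}$ gives

$$E_0\Big[\prod_{i=1}^q(l_i+s^{-1})^{-1/2}\operatorname{tr}G(S+s^{-1}I_p)^{-1}G^t\Big]\le Cs^{1/4}.\tag{6.11}$$

Put $g=(1+\operatorname{tr}S)^{-q/2}$. The product in (6.11) is at least $g$, and $(S+s^{-1}I_p)^{-1}\succeq s(I_p-P)$. Hence $E_0[g\|G(I_p-P)\|^2]\le Cs^{-3/4}$ for all $s\ge1$. This proves that $\delta\in\mathcal C$.

On $\{1/s<l_q\le2/s\}$, the product is at least $(s/3)^{1/2}g$, and $(S+s^{-1}I_p)^{-1}\succeq S^+/2$. Thus

$$E_0\big[g\operatorname{tr}(GS^+G^t)1\{1/s<l_q\le2/s\}\big]\le Cs^{-1/4}.$$

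Sum this over $s=1,2,4,\dots$, and use $\operatorname{tr}GS^+G^t\le\|G\|^2$ on $\{l_q>2\}$. We obtain $E_0[g\operatorname{tr}GS^+G^t]<\infty$.

Finally, the ratio of the density at $(\Theta,\Sigma)$ to that at $(\Theta,2\Sigma)$ is at most $Ce^{-\operatorname{tr}KS/4}\le C'g$. Taking $(\Theta_0,\Sigma_0)=(\Theta,2\Sigma)$ completes the proof. □

### 6.4 Proof of Theorem 5.1

Put $u=k\log(ep/k)$. Then $\binom pk\le e^u$ and $u\ge\max\{k,\log(ep)\}$. Under (5.1), we have $p\to\infty$, $u\to\infty$ and $u=o(p)$. Below, $c$ and $C$ denote positive constants depending only on $\kappa$ and $\limsup n/p$.

We use the following bound of Davidson and Szarek (2001, Theorem II.13). For an $i\times j$ standard normal matrix with $i\ge j$, and for $x>0$, each of the events

$$s_{\max}>\sqrt i+\sqrt j+x,\qquad s_{\min}<\sqrt i-\sqrt j-x\tag{6.12}$$

has probability at most $e^{-x^2/2}$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values.

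**Lemma 6.4** *Assume* (5.1) *and $I_p\preceq\Sigma\preceq\kappa I_p$. Let $\mathcal N_J$ be a family of at most $e^u$ fixed subspaces of row vectors, each of dimension at most $2k$. For all sufficiently large $p$ in the sequence, there is an event $\mathcal A$ depending only on $Y$, with $\Pr(\mathcal A)\ge1-4e^{-u}$, on which*

$$YY^t\succeq cpI_n,\qquad \|xY^t\|^2\le C(n+u)\|x\|^2,\qquad \|x(I_p-P)\|^2\ge c\|x\|^2$$

*for all $x\in\bigcup_J\mathcal N_J$.*

**Proof.** Write $Y=Y_*\Sigma^{1/2}$ with $Y_*$ standard normal. We apply (6.12) with deviation $2\sqrt u$. The first inequality follows from $YY^t\succeq Y_*Y_*^t$. For the second, restrict $Y_*$ to the subspace $\mathcal N_J\Sigma^{1/2}$. The restriction is a standard normal matrix with at most $2k$ columns.

For the third, let $P_*$ be the projection onto the row space of $Y_*$. Then

$$\|x(I_p-P)\|=\min_y\|x-yY\|\ge\min_y\|x\Sigma^{-1/2}-yY_*\|=\|x\Sigma^{-1/2}(I_p-P_*)\|.$$

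Consider the minimum of $\|y(I_p-P_*)\|/\|y\|$ over nonzero $y\in\mathcal N_J\Sigma^{-1/2}$. By rotational invariance, its law is unchanged if $P_*$ is the projection onto the first $n$ coordinates and the subspace is the row space of a standard normal matrix $\Gamma=(\Gamma_1,\Gamma_2)$. Here $\Gamma_2$ has $p-n$ columns. In that representation the minimum is at least

$$\frac{s_{\min}(\Gamma_2)}{s_{\max}(\Gamma)}\ge\frac{\sqrt{p-n}-4\sqrt u}{\sqrt p+4\sqrt u}\ge c,$$

except with probability $2e^{-2u}$. Also $\|x\Sigma^{-1/2}\|^2\ge\|x\|^2/\kappa$.

A union bound gives total failure probability at most $(1+3e^u)e^{-2u}\le4e^{-u}$. □

**Proof of (i).** The estimator is scale equivariant, so we may assume $I_p\preceq\Sigma\preceq\kappa I_p$. Put $N=X-\Theta$ and $A=\hat T-\Theta$. For each set $J$ of $k$ columns, let $\mathcal N_J$ consist of the row vectors supported on the union of $J$ and the nonzero columns of $\Theta$. Let $\Pi_J$ be the orthogonal projection onto $\mathcal N_J(I_p-P)$.

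We bound $A$ by the usual argument for best-subset least squares; see, for example, Raskutti, Wainwright and Yu (2011). All rows of $A$ lie in a single $\mathcal N_J$. The definition of $\hat T$ gives

$$\|A(I_p-P)\|^2\le2\operatorname{tr}N(I_p-P)A^t\le2\max_J\|N\Pi_J\|\,\|A(I_p-P)\|.$$

Given $Y$, the variable $\|N\Pi_J\|^2$ is stochastically at most $\kappa\chi^2_{2mk}$. Since $Ee^{\chi^2_{2mk}/4}=2^{mk}$, Jensen's inequality yields

$$E\big[\max_J\|N\Pi_J\|^2\,\big|\,Y\big]\le4\kappa(u+mk)\le8\kappa mu.$$

Lemma 6.4 now gives $E[\|A\|^21_{\mathcal A}]\le Cmu$. Since $S^+=Y^t(YY^t)^{-2}Y$, it also gives

$$E[\operatorname{tr}(AS^+A^t)1_{\mathcal A}]\le C\,\frac{mu(n+u)}{p^2}=o(mn/p).\tag{6.13}$$

We next treat the noise. Proposition 2.1 gives $E[W^{-1}|\omega]=H^tKH/(p-n-1)$. Also $\Sigma+\kappa K\preceq(1+\kappa)I_p$, as in the proof of the Kantorovich inequality. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $H^t\Sigma H$, then

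$$\operatorname{tr}(H^t\Sigma H\,H^tKH)\le\sum_{i=1}^n\frac{\lambda_i(1+\kappa-\lambda_i)}{\kappa}\le\frac n\rho .$$

Since $N$ is independent of $S$,

$$E[\operatorname{tr}NS^+N^t]=mE[\operatorname{tr}\Sigma S^+]\le\frac{mn}{\rho(p-n-1)}.\tag{6.14}$$

Now $\tau=\operatorname{tr}(N-A)S^+(N-A)^t$. Minkowski's inequality, (6.13) and (6.14) give

$$E[\tau1_{\mathcal A}]\le\{1+o(1)\}\frac{mn}{\rho(p-n)}.$$

By the Cauchy–Schwarz inequality, $E[\tau^{-1}]\ge\Pr(\mathcal A)^2/E[\tau1_{\mathcal A}]$. Substituting this into (4.4) yields $-\Delta(\delta^{AT})\ge\{\rho-o(1)\}mn$. All the bounds are uniform on $\mathcal T_{k,\kappa}$. □

The next lemma uses the score identity for convolutions, which goes back to Stam (1959) and Blachman (1965).

**Lemma 6.5** *Let $\nu=m+n=o(p)$, $p_1=\lfloor\kappa p/(1+\kappa)\rfloor$ and $p_2=p-p_1$. Let $W_j\sim\mathcal W_\nu(p_j,I_\nu)$, $j=1,2$, be independent. Put*

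$$V=W_1+\kappa W_2,\qquad B=W_1+W_2,$$

*and partition $B$ into blocks according to $\nu=m+n$. Then $\bar B_{12}=E[B_{12}|V,B_{22}]$ satisfies*

$$E\|\bar B_{12}\|^2\le\{\rho+o(1)\}mnp.$$

**Proof.** Fix a position $(r,s)$ in the off-diagonal block, and write $y$ for the entry of $B$ there. For large $p$, the density of $W_j$ is continuously differentiable on the space of symmetric matrices. Its logarithmic derivative in the coordinate $(r,s)$ is

$$\Psi_j=(p_j-\nu-1)(W_j^{-1})_{rs}.$$

Integration by parts gives $E[\Psi_j]=0$ and $E[(W_j)_{rs}\Psi_j]=-1$. The second moments of the inverse Wishart distribution (von Rosen, 1988) give

$$E[\Psi_j^2]=\frac{p_j-\nu-1}{(p_j-\nu)(p_j-\nu-3)}=\frac{1+o(1)}{p_j}.$$

The coordinate $(r,s)$ does not enter $B_{22}$. For smooth compactly supported $\varphi(V,B_{22})$, integration by parts therefore gives

$$E[\varphi\Psi_1]=-E[\partial\varphi/\partial V_{rs}],\qquad E[\varphi\Psi_2]=-\kappa E[\partial\varphi/\partial V_{rs}].$$

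Thus $\Psi=\Psi_2-\kappa\Psi_1$ satisfies

$$E[\Psi|V,B_{22}]=0,\qquad E[y\Psi]=\kappa-1,\qquad E[\Psi^2]=\{1+o(1)\}\frac{(1+\kappa)^2}{p}.$$

Let $\bar y=E[y|V,B_{22}]$. Since $E[y^2]=p$, the Cauchy–Schwarz inequality gives

$$(\kappa-1)^2=\{E[(y-\bar y)\Psi]\}^2\le(p-E[\bar y^2])\,E[\Psi^2].$$

Hence $E[\bar y^2]\le p\{1-(\kappa-1)^2/(\kappa+1)^2+o(1)\}=p\{\rho+o(1)\}$. Summing over the $mn$ positions proves the lemma. □

**Proof of (ii).** For $\kappa=1$, the assertion follows from (3.1).

Let $m+n=o(p)$. Take $\Theta=0$ and $\Sigma=O^t\Lambda O$, where $\Lambda=\operatorname{diag}(I_{p_1},\kappa I_{p_2})$ and $O$ is Haar distributed on $\mathcal O(p)$. This prior is supported on $\mathcal T_{k,\kappa}$. The data can be represented as

$$M=\begin{pmatrix}X\\Y\end{pmatrix}=\Gamma\Lambda^{1/2}O,$$

where $\Gamma$ is a $\nu\times p$ standard normal matrix independent of $O$. Then $V=MM^t=\Gamma\Lambda\Gamma^t$ and $B=MKM^t=\Gamma\Gamma^t$ have the joint law in Lemma 6.5. Given $\Gamma$, the law of $M$ depends only on $V$. Therefore $E[B_{12}|M,B_{22}]=\bar B_{12}$.

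Every $\delta\in\mathcal C$ can be written as $X+AY$, where $A=GY^+$ is a function of $M$. Its loss is $\operatorname{tr}(I_m,A)B(I_m,A)^t$. Conditioning on $(M,B_{22})$ and minimizing over $A$ gives

$$\gamma(\delta)\le E\big[\operatorname{tr}\bar B_{12}B_{22}^{-1}\bar B_{12}^t\big].\tag{6.15}$$

Fix $0<\epsilon<1$, and let $\mathcal B=\{B_{22}\succeq(1-\epsilon)pI_n\}$. By (6.12), $\Pr(\mathcal B)\to1$. By Lemma 6.5, the contribution of $\mathcal B$ to (6.15) is at most $\{\rho+o(1)\}mn/(1-\epsilon)$.

By the conditional Jensen inequality, the contribution of $\mathcal B^c$ is at most

$$E\big[\operatorname{tr}(B_{12}B_{22}^{-1}B_{12}^t)1_{\mathcal B^c}\big]=mn\Pr(\mathcal B^c).$$

The equality holds because the trace is $\chi^2_{mn}$ given the last $n$ rows of $\Gamma$. Neither bound depends on $\delta$. Letting $\epsilon\downarrow0$ proves (ii). □

**Proof of (iii).** Take $\Sigma=I_p$. The estimator (1.3) is equivariant under $(X,S)\mapsto(XO,O^tSO)$ for $O\in\mathcal O(p)$. Its risk is therefore the same at $\Theta$ and at $\Theta O$. For every $\Theta$, some $\Theta O$ has at most $m\le k$ nonzero columns. Hence the supremum of the risk over $\mathcal T_{k,\kappa}$ is at least $\sup_\Theta R(\delta^{SH},\Theta|I_p)$. This is at least $mp$, because $X$ is minimax when the covariance matrix is known. □

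## References

[1] Blachman, N.M. (1965). The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory*, **11**, 267–271.

[2] Chételat, D. and Wells, M.T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.*, **40**, 3137–3160.

[3] Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, Amsterdam.

[4] Foroushani, A.A. and Nkurunziza, S. (2023). Improved Gaussian mean matrix estimators in high-dimensional data. arXiv:2311.14263.

[5] Haddouche, M.A., Fourdrinier, D. and Mezoued, F. (2020). Scale matrix estimation under data-based loss in high and low dimensions. arXiv:2006.00243.

[6] Hansen, N.R. (2018). A comment on Stein's unbiased risk estimate for reduced rank estimators. *Statist. Probab. Lett.*, **135**, 76–82.

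[7] Konno, Y. (1991). On estimation of a matrix of normal means with unknown covariance matrix. *J. Multivariate Anal.*, **36**, 44–55.

[8] Konno, Y. (1992). Improved estimation of matrix of normal mean and eigenvalues in the multivariate $F$-distribution. Doctoral dissertation, University of Tsukuba.

[9] Konno, Y. (2009). Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss. *J. Multivariate Anal.*, **100**, 2237–2253.

[10] Raskutti, G., Wainwright, M.J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, **57**, 6976–6994.

[11] Srivastava, M.S. (2003). Singular Wishart and multivariate beta distributions. *Ann. Statist.*, **31**, 1537–1560.

[12] Stam, A.J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control*, **2**, 101–112.

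[13] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

[14] Tibshirani, R.J. (2015). Degrees of freedom and model search. *Statist. Sinica*, **25**, 1265–1296.

[15] Tsukuma, H. and Kubokawa, T. (2015). A unified approach to estimating a normal mean matrix in high and low dimensions. *J. Multivariate Anal.*, **139**, 312–328. Statements and numbering are quoted from Discussion Paper CIRJE-F-926, revised October 2014.

[16] Tsukuma, H. and Kubokawa, T. (2020). *Shrinkage Estimation for Mean and Covariance Matrices*. Springer, Singapore.

[17] Uhlig, H. (1994). On singular Wishart and singular multivariate beta distributions. *Ann. Statist.*, **22**, 395–405.

[18] von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.*, **15**, 97–109.
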